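\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Fx}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathsf{e}}
\DeclareMathOperator{\dr}{dr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\res}{res}

\title{Equilibrium Consumption under Multiplicative External Habit Formation with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper solves the mean field game of consumption under multiplicative external habit formation when the stocks carry a common noise that cannot be fully hedged. The market coefficients may be any processes adapted to the common noise with a bounded Sharpe ratio. For identical agents with power utility, we prove that an equilibrium adapted to the common noise exists, with no smallness condition on the horizon or the interaction. It is unique if relative risk aversion is below one, and unique in a BMO class if it is above one. For finitely many types of agents who can hedge the common noise, an equilibrium exists and we find the sharp condition on preferences for uniqueness. Under full habit persistence, the condition is that relative risk aversion is at most two. Finally, for identical agents with risk aversion below one, all open-loop $\epsilon_n$-Nash equilibria of the $n$-player games converge to the mean field equilibrium if $\epsilon_n\le e^{-K\sqrt{\log n}}$ for a large constant $K$. This scale cannot be improved in general, but $\epsilon_n\to0$ suffices when the correlation of the stocks with the common noise is bounded away from zero.

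\vspace{0.3cm}
\noindent\textbf{Mathematics Subject Classification (2020)}: 49N80, 60H10, 91A16, 91B42, 91G10

\vspace{0.2cm}
\noindent\textbf{Keywords}: Catching up with the Joneses, common noise, incomplete market, quadratic FBSDE, mean field equilibrium, approximate Nash equilibrium
\end{abstract}

\section{Introduction}

External habit formation was introduced to explain how households and asset prices respond to aggregate risk. In \cite{Abel} and \cite{CC}, an agent compares her consumption with an average of past per capita consumption. This benchmark rises after a boom and falls after a recession, and its randomness drives the main predictions of these models.

\cite{BWY} placed these preferences in a mean field game (MFG) in which each agent specializes in one stock, as in \cite{LZ} and \cite{LS}. Their stocks are independent and have constant coefficients, so the habit of the population is deterministic. They ask for an extension to common shocks and random market parameters. \cite{LiangZhang} prove existence for several types of agents with an additional concern for relative wealth, and they also leave common noise open. \cite{FS} treat habits and common noise for agents with exponential utility who interact through market clearing.

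With common noise, the habit is a stochastic process that an agent can hedge only in part. Her hedging demand changes the volatility of aggregate consumption, and hence the habit itself. The result is a fully coupled forward-backward stochastic differential equation (FBSDE). Both of its drifts are quadratic in the martingale integrand, and its forward volatility depends on that integrand. Compactness methods generally give only weak equilibria, which need not be adapted to the common noise; see \cite{CDL}. Related portfolio games with random coefficients have been solved under weak interaction by \cite{FuZhou} and \cite{HSZ}; see also \cite{Fu} and the counterexamples of \cite{FdR}. \cite{ChoiJeon} prove existence for a consumption game with common and private risk, assuming complete markets, a geometric benchmark and weak interaction.

We answer the question of \cite{BWY} for the multiplicative habit, with market parameters driven by the common noise. Let $p$ be the exponent of the utility and $\alpha\in(0,1]$ the habit persistence. There are three results.

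(i) For identical agents and a bounded Sharpe ratio, there is an equilibrium adapted to the common noise for every horizon, every $\alpha$ and every $p<1$, $p\ne0$ (Theorem~\ref{thm:main}). No continuity or Markov property of the coefficients is needed. In the range $p\in(0,1)$ of \cite{BWY}, it is the only equilibrium. For $p<0$, it is the only one in a BMO class.

(ii) For finitely many types of agents who can hedge the common noise, an equilibrium exists. It is unique if $\alpha p/(1-p)\ge-1/2$ for all types. For every $(\alpha,p)$ that violates this inequality, uniqueness fails for some population of two types, even without common noise (Theorem~\ref{thm:het}). Thus the uniqueness in (i) does not extend to all heterogeneous populations.

(iii) \cite{BWY} and \cite{LiangZhang} build approximate Nash equilibria from a mean field equilibrium. For identical agents with $p\in(0,1)$, we do so under common noise and also prove the converse (Theorem~\ref{thm:nash}). Every open-loop $\epsilon$-Nash equilibrium lies within $K(\epsilon+1/n)^ae^{K\sqrt{\log n}}$ of the mean field equilibrium, for some $K,a>0$. The last factor cannot be dropped in the model of \cite{BWY}, but it disappears when the stocks are uniformly correlated with the common noise.

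The main tool is Lemma~\ref{lem:cone}. In suitable variables, the difference of two solutions of the FBSDE stays in a cone determined by the running maximum of its forward component. The opening of the cone depends only on the preferences. This gives uniqueness and stability. It also shows that the initial values of a particular truncation of the FBSDE are monotone, which forces the whole truncated solution to converge. The stepwise construction for Lipschitz coefficients follows the idea of decoupling fields in \cite{Delarue} and \cite{MWZZ}. \cite{FI} use such fields for a quadratic FBSDE of a related form, where a Lipschitz Markovian structure bounds the martingale integrand. We have no such bound. Our test functions of a process and its running maximum are in the spirit of Burkholder's method; see \cite{Osekowski}.

Section~\ref{sec:model} describes the market. Section~\ref{sec:mfg} solves the MFG with identical agents, and Section~\ref{sec:het} treats heterogeneous agents. Section~\ref{sec:nash} studies the $n$-player games, and Section~\ref{sec:con} lists the questions that remain.

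\section{The Market Model}\label{sec:model}

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion, the common noise. Let $W,W^1,W^2,\ldots$ be scalar Brownian motions, independent of each other and of $B$. The augmented filtrations of $B$, $(B,W)$ and $(B,W^1,\ldots,W^n)$ are denoted by $\Fx^B$, $\Fx$ and $\Fx^n$. Agent $i$ trades a bond with zero interest rate and the stock
\[
dS^i_t/S^i_t=\mu_tdt+\sigma^0_t\cdot dB_t+\sigma_tdW^i_t .
\]
The following assumption holds in Sections~\ref{sec:mfg} and~\ref{sec:nash}.
\begin{itemize}
\item[] $\bm{(A_m)}$: The processes $\mu,\sigma^0,\sigma$ are $\Fx^B$-progressive. The volatility $\Sigma:=(|\sigma^0|^2+\sigma^2)^{1/2}$ is positive with $\int_0^T\Sigma_t^2dt<\infty$, and the Sharpe ratio $\theta:=\mu/\Sigma$ is bounded.
\end{itemize}
Put $\rho:=\sigma^0/\Sigma$ and $\bar\rho:=\sigma/\Sigma$, so that $|\rho|^2+\bar\rho^2=1$. If $\pi^i$ is the proportion of wealth in the stock, we use $\eta^i:=\Sigma\pi^i$ as the control. With the consumption rate $C^i=c^iX^i$, wealth satisfies
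\begin{equation}\label{eq:wealth}
dX^i_t/X^i_t=\eta^i_t(\theta_tdt+\rho_t\cdot dB_t+\bar\rho_tdW^i_t)-c^i_tdt,\qquad X^i_0=x_0>0.
\end{equation}
A strategy $(\eta^i,c^i)$ is \emph{admissible} if it is $\Fx^n$-progressive, $c^i\ge0$ and $\int_0^T(|\eta^i_t|^2+c^i_t)dt<\infty$ a.s.

Given $z_0,\delta>0$, the average habit is
\[
\bar Z^n:=\mathcal H\Big(\frac1n\sum_{i=1}^nC^i\Big),\qquad \mathcal H_t(C):=z_0e^{-\delta t}+\int_0^t\delta e^{-\delta(t-s)}C_sds .
\]
For $\alpha\in(0,1]$ and $p<1$, $p\neq0$, agent $i$ maximizes
\begin{equation}\label{eq:Ji}
J_i:=\frac1p\E\Big[\int_0^T\Big(\frac{C^i_t}{(\bar Z^n_t)^\alpha}\Big)^pdt+(X^i_T)^p\Big].
\end{equation}
We use the constants
\[
\gamma:=1-p,\qquad \kappa:=\frac{\alpha p}{\gamma}>-1,\qquad \beta:=\frac{\kappa}{1+\kappa}<1,\qquad \bar\delta:=(1+\kappa)\delta .
\]
Let $\nu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. For a weight process $D\ge0$, define
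\[
J(C;D):=\frac1p\E\int D_t^\gamma C_t^p\,d\nu(t).
\]
In all $\nu$-integrals we set $C_T:=X_T$ and $c_T:=D_T:=1$. Thus $J_i=J(C^i;(\bar Z^n)^{-\kappa})$.

\paragraph{Notation.} The constants $K>0$ and $a\in(0,1]$ may change from line to line. We write $\|y\|_T:=\sup_{t\le T}|y_t|$ and $\|D\|_1:=\E\int_0^T|D_t|dt$. Conditional expectation at time $t$ is $\E_t$, and $\mathcal E$ is the stochastic exponential. The $dt$ and Brownian coefficients of a process $y$ are $\dr(y)$ and $\vol(y)$. We write $\chi\in{\rm BMO}$ if $\|\chi\|^2_{\rm BMO}:=\sup_\tau\|\E_\tau\int_\tau^T|\chi_t|^2dt\|_\infty$ is finite, where $\tau$ ranges over stopping times. By \citet[Theorems 2.2, 2.3 and 3.1]{Kazamaki}, $L:=\mathcal E(\int\chi\cdot dB)$ is then a martingale, and
\begin{equation}\label{eq:bmo}
\E\exp\Big(a\int_0^T|\chi_t|^2dt\Big)\le2,\qquad \E_t\big[(L_T/L_t)^{1+a}\big]\le K,
\end{equation}
with $a,K$ depending only on a bound for $\|\chi\|_{\rm BMO}$.

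\section{The Mean Field Game with Common Noise}\label{sec:mfg}

The representative agent has the wealth dynamics \eqref{eq:wealth} with $W$ in place of $W^i$, and she uses $\Fx$-progressive strategies.

\begin{definition}\label{def:mfe}
A positive continuous $\Fx^B$-adapted process $\bar Z$ is a mean field equilibrium if there is an admissible strategy that maximizes $J(\cdot\,;\bar Z^{-\kappa})$, has a finite value, and satisfies $\bar Z=\mathcal H(\bar C)$, where $\bar C_t:=\E[C_t|\F^B_t]$.
\end{definition}

\subsection{Best response and mean field equilibrium}

Let $P_t:=I-\rho_t\rho_t^\top$, a symmetric matrix with $0\le P_t\le I$. For $\zeta\in\R^d$ put
\[
\eta_t(\zeta):=\frac{\theta_t}\gamma+\rho_t\cdot\zeta,\qquad f_t(\zeta):=\frac\gamma2|\zeta|^2+\frac p2\eta_t(\zeta)^2,\qquad b_t(\zeta):=f_t(\zeta)+\theta_t\eta_t(\zeta)-\frac{|\rho_t|^2}2\eta_t(\zeta)^2 .
\]
Given an $\Fx^B$-progressive weight $D$, consider the following equations in the filtration $\Fx^B$:
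\begin{align}
dg_t&=-\big(f_t(\zeta_t)+D_te^{-g_t}\big)dt+\zeta_t\cdot dB_t, & g_T&=0,\label{eq:g}\\
d\ell_t&=b_t(\zeta_t)dt+\big(\theta_t\rho_t/\gamma-P_t\zeta_t\big)\cdot dB_t, & \ell_0&=\log x_0-g_0.\label{eq:l}
\end{align}
The next lemma is a verification argument of the kind in \cite{HIM} and \cite{CH}.

\begin{lemma}\label{lem:best}
Let $D>0$, or let $D\ge0$ and $p>0$. Suppose that \eqref{eq:g} has a solution with $\zeta\in{\rm BMO}$. Then the unique maximizer of $J(\cdot\,;D)$ is
\begin{equation}\label{eq:strategy}
\eta_t=\theta_t/\gamma+\rho_t\cdot\zeta_t,\qquad c_t=D_te^{-g_t}.
\end{equation}
Its value is finite, and $\E[C_t|\F^B_t]=D_te^{\ell_t}$.
\end{lemma}

\begin{proof}
Let $X$ be the wealth under \eqref{eq:strategy} and put $Y:=e^{\gamma g}X^{-\gamma}$. It\^o's formula gives
\[
dY/Y=\gamma(\zeta-\eta\rho)\cdot dB-\gamma\eta\bar\rho\,dW .
\]
The inner product of this volatility with $(\rho,\bar\rho)$ is $-\theta$. Hence $YX'+\int YC'dt$ is a nonnegative local martingale for any admissible strategy, and $\E\int YC'd\nu\le Y_0x_0$. For \eqref{eq:strategy} we have $YX=Y_0x_0Le^{-\int c\,dt}$, where $L$ is the stochastic exponential of a BMO martingale. Changing measure by $L$ gives $\E\int YCd\nu=Y_0x_0$. Since $YC=D^\gamma C^p$, the value is finite, and concavity yields
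\[
D^\gamma(C')^p/p\le D^\gamma C^p/p+Y(C'-C),
\]
with equality only if $C'=C$. So $C$ is the only optimal plan. For any strategy that finances it, $YX'+\int YCdt$ is a martingale, whence $X'=X$.

Finally, $X=\bar X\,\mathcal E(\int\eta\bar\rho\,dW)$, where
\begin{equation}\label{eq:Xbar}
d\bar X/\bar X=(\theta\eta-c)dt+\eta\rho\cdot dB,\qquad \bar X_0=x_0 .
\end{equation}
Given $B$, the second factor has mean one. It\^o's formula shows that $\log\bar X-g=\ell$, so $\E[C_t|\F_t^B]=c_t\bar X_t=D_te^{\ell_t}$.
\end{proof}

We call an equilibrium $\bar Z$ \emph{regular} if \eqref{eq:g} with $D=\bar Z^{-\kappa}$ has a solution with $\zeta\in{\rm BMO}$. The consistency condition then reads $d\bar Z=\delta(e^\ell\bar Z^{-\kappa}-\bar Z)dt$. This equation is linear in $\bar Z^{1+\kappa}$, and it is equivalent to
\begin{equation}\label{eq:A}
\bar Z_t^{1+\kappa}=A_t(\ell):=z_0^{1+\kappa}e^{-\bar\delta t}+\int_0^t\bar\delta e^{-\bar\delta(t-s)}e^{\ell_s}ds .
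\end{equation}
Regular equilibria therefore correspond to the solutions of the FBSDE \eqref{eq:g}--\eqref{eq:l} with $D=A(\ell)^{-\beta}$ and $\zeta\in{\rm BMO}$. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume $\bm{(A_m)}$. Let $T,x_0,z_0,\delta>0$, $\alpha\in(0,1]$ and $p<1$, $p\ne0$.
\begin{itemize}
\item[\bf(i)] There is exactly one regular mean field equilibrium $\bar Z^*$. It is given by \eqref{eq:A}, and the equilibrium strategy is \eqref{eq:strategy}.
\item[\bf(ii)] If $p\in(0,1)$, every mean field equilibrium is regular, so $\bar Z^*$ is the only equilibrium.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:sunspot}
Suppose that independent Brownian motions are appended to $B$, with zero entries in $\rho$. The solution of the FBSDE, with zeros appended to $\zeta$, is still a solution. By uniqueness, such extraneous signals do not affect $\bar Z^*$.
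\end{remark}

\subsection{Auxiliary results}

No constant in this subsection depends on the dimension $d$.

We first truncate the quadratic terms. The homogeneous quadratic parts of $f$ and $b$ are
\[
f_2(\zeta)=\tfrac12\big(\gamma\,\zeta\cdot P\zeta+(\rho\cdot\zeta)^2\big),\qquad b_2(\zeta)=\tfrac12\big(\gamma\,\zeta\cdot P\zeta+(1-|\rho|^2)(\rho\cdot\zeta)^2\big),
\]
so $0\le b_2\le f_2$. For $N\in[1,\infty)$, define $f^N,b^N$ by multiplying these parts by $1\wedge(N^2/|\zeta|^2)$ and keeping the affine parts. Put $f^\infty:=f$ and $b^\infty:=b$. For finite $N$ these functions are Lipschitz in $\zeta$. Uniformly in $1\le N\le N'\le\infty$,
\begin{gather}
|f^N(\zeta)-f^N(\zeta')|+|b^N(\zeta)-b^N(\zeta')|\le K(1+|\zeta|+|\zeta'|)|\zeta-\zeta'|,\label{eq:loclip}\\
0\le b^{N'}-b^N\le f^{N'}-f^N.\label{eq:mono}
\end{gather}
The equations \emph{at level $N$} are \eqref{eq:g}--\eqref{eq:l} with $f^N,b^N$ in place of $f,b$.

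We also record an energy inequality. Suppose that $y$ is an It\^o process with $y_T=0$, that $\|y\|_T$ and $\int_0^T|\dr(y)|dt$ are in $L^2$, and that $\vol(y)\in L^2(dt\otimes\Px)$. Then It\^o's formula for $y^2$ gives
\begin{equation}\label{eq:energy}
\E\int_0^T|\vol(y)|^2dt\le2\,\E\Big[\|y\|_T\int_0^T|\dr(y)|dt\Big].
\end{equation}

\begin{lemma}\label{lem:bsde}
Let $0\le D\le\bar D$ for a constant $\bar D$, and let $N\in[1,\infty]$.
\begin{itemize}
\item[\bf(i)] Equation \eqref{eq:g} at level $N$ has a unique solution with $g$ bounded. With $K_1:=\|f(0)\|_\infty$ and $K_2:=K_1+\bar De^{K_1T}$,
\begin{equation}\label{eq:bounds}
-K_1(T-t)\le g_t\le K_2(T-t).
\end{equation}
Moreover $\|\zeta\|_{\rm BMO}\le K$, uniformly in $D$ and $N$.
\item[\bf(ii)] Let $(g',\zeta')$ solve the same equation with a process $\err$ added to the driver. Suppose that $\|g'\|_\infty+\|\zeta'\|_{\rm BMO}\le K_0$ and $|\err|\le K_0(1+|\zeta'|^2)$. Then $\E\|g-g'\|_T^2+\E\int_0^T|\zeta-\zeta'|^2dt\le K\|\err\|_1^a$.
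\end{itemize}
\end{lemma}

\begin{proof}
Replace $e^{-g}$ by $e^{-g}\wedge e^{K_1T}$. The driver is then continuous and bounded by $K(1+|\zeta|^2)$, so a bounded solution exists by \citet[Theorem 2.3]{Kobylanski}. For any bounded solution, It\^o's formula for $e^{\lambda g}$ with $\lambda$ large bounds $\|\zeta\|_{\rm BMO}$ in terms of $\|g\|_\infty$. By \eqref{eq:loclip}, a Girsanov transformation removes $f^N(\zeta)-f^N(0)$ from the driver. This gives \eqref{eq:bounds}, so the cutoff is inactive.

In (ii), remove $f^N(\zeta)-f^N(\zeta')$ in the same way, and call the new measure $\Q$. Put $\Upsilon:=\int_0^T|\err_t|dt$. Since $De^{-g}$ is nonincreasing in $g$, \eqref{eq:bmo} gives $|g_t-g'_t|\le\E^\Q_t\Upsilon\le K(\E_t\Upsilon^s)^{1/s}$ for some $s>1$. All moments of $\Upsilon$ are bounded by \eqref{eq:bmo}, so $\E\Upsilon^{2s}\le K(\E\Upsilon)^{1/2}$. Doob's inequality and \eqref{eq:energy} prove (ii). Uniqueness is the case $\err=0$.
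\end{proof}

Fix $\beta_+\in(0,1)$ and $\beta_-\ge1$ with $-\beta_-\le\beta\le\beta_+$, and put
\[
\Gamma(u):=\max\{\beta_+u,\,-\beta_-u\}.
\]
In applications of the next lemma, $(u,y,v)$ is the difference of two triples $(\ell,g,\zeta)$. The process $k$ accounts for different truncation levels, and $\err$ for errors in the consistency condition.

\begin{lemma}\label{lem:cone}
Let $u,y$ be It\^o processes on $[t_0,T]$ such that $y_T=0$ and $\sup_t|y_t|$ has moments of all orders. Let $M_t:=M_{t_0}\vee\sup_{t_0\le s\le t}\Gamma(u_s)$, where $M_{t_0}\ge\Gamma(u_{t_0})$ is $\F^B_{t_0}$-measurable. Suppose that $\vol(y)=v$, $\vol(u)=-Pv$ and
\begin{equation}\label{eq:hyp}
-\chi|v|\le\dr(u)\le\chi|v|+k,\qquad \dr(y)\le\chi|v|-k+c(y+M)+\err .
\end{equation}
Here $\chi,k,c,\err\ge0$ are progressive, $\chi\in{\rm BMO}$, and $k,c,\err$ are a.s.\ integrable in time.
\begin{itemize}
\item[\bf(i)] If $\err=0$, then $y\ge-M$.
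\end{itemize}
Suppose in addition that $t_0=0$, $u_0=-y_0$ and $M_0=\Gamma(u_0)$.
\begin{itemize}
\item[\bf(ii)] If $\err=0$, then $y_0\ge0$, and with $K,a$ depending only on $\beta_\pm$,
\[
\E\Big[(\|u\|_T+\|y\|_T)^a\exp\Big(-K\int_0^T(\chi_t^2+c_t)dt\Big)\Big]\le Ky_0^a .
\]
\item[\bf(iii)] If $|y|$, $c$, $\err$ and $\|\chi\|_{\rm BMO}$ are at most $K_0$, then with $K,a$ depending only on $\beta_\pm,K_0,T$,
\[
y_0^-\le K\|\err\|_1^a,\qquad \E\big[1\wedge(\|u\|_T+\|y\|_T)\big]\le K(|y_0|+\|\err\|_1)^a .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose an integer $j\ge2$ with $r:=\max\{8^{1/j}\beta_+,1/2\}<1$. For $m>0$ define the $C^2$ function
\[
\varphi(u,m):=m(1+s^{2j})^{1/j},\qquad s:=\Gamma(u)/m .
\]
Its derivatives are $\varphi_m=(1+s^{2j})^{1/j-1}(1-s^{2j})$ and $\varphi_u=2s^{2j-1}(1+s^{2j})^{1/j-1}\Gamma'(u)$. Using $1+s^{2j}\ge2s^j$ and homogeneity, we find on $\{\Gamma(u)\le m\}$ that
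\begin{equation}\label{eq:phi}
m\le\varphi\le2^{1/j}m,\qquad -2\beta_-\le\varphi_u\le2^{1/j}\beta_+,\qquad |\varphi_{uu}|\le K/m,\qquad\varphi_m\ge0 .
\end{equation}
Moreover $\varphi_m=0$ when $\Gamma(u)=m$.

\emph{Step 1: the backward estimate.} Let $\iota>0$ and $m_t:=\iota\vee M_t$. Write $\varphi$ for $\varphi(u_t,m_t)$, and put
\[
U:=(y^-)^2-\varphi^2,\qquad V:=(U^+)^q,\qquad q\ge3 .
\]
The measure $dm$ is carried by $\{\Gamma(u)=m\}$, so it does not appear in $dV$. On $\{U>0\}$ we have $y<-\varphi\le-M$ and $\varphi\varphi_u/|y|\le r$. Since $0\le P\le I$,
\[
|\vol(U)|=2|y|\,\Big|\Big(I-\frac{\varphi\varphi_u}{|y|}P\Big)v\Big|\ge2(1-r)|y||v| .
\]
Use the upper bound on $\dr(u)$ where $\varphi_u\ge0$ and the lower bound elsewhere. On $\{U>0\}$ this gives
\begin{align*}
\dr(U)&=2y\dr(y)-2\varphi\varphi_u\dr(u)+|v|^2-(\varphi_u^2+\varphi\varphi_{uu})|Pv|^2\\
&\ge-K\chi|y||v|-K|v|^2+2(1-r)|y|k-2|y|\err .
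\end{align*}
As $U\le y^2$, the It\^o term of $V$ is at least $2q(q-1)(1-r)^2U^{q-1}|v|^2$. Fix $q$ so large that this term absorbs $qKU^{q-1}|v|^2$. Then
\[
\dr(V)\ge-K\chi|\vol(V)|-2q|y|^{2q-1}\err .
\]
Let $\Q$ be the measure with Girsanov kernel $K\chi\vol(V)/|\vol(V)|$, where $0/0:=0$. Then $V+2q\int|y|^{2q-1}\err\,dt$ is a local $\Q$-submartingale. Also $V_T=0$ and $V\le\sup_t|y_t|^{2q}$, which is $\Q$-integrable by \eqref{eq:bmo}. Hence
\[
V_t\le2q\,\E^\Q_t\int_t^T|y_s|^{2q-1}\err_sds .
\]
If $\err=0$, then $V=0$. Letting $\iota\to0$ and $j\to\infty$ proves (i).

From now on $j$ is fixed and we are in case (ii) or (iii). Put $E_t:=\E_t\int_0^T\err_sds$ and $\varepsilon:=E_0=\|\err\|_1$. In case (iii), \eqref{eq:bmo} and the boundedness of $y$ and $\err$ give $V_t\le KE_t^a$, uniformly in $\iota$. In both cases we obtain constants $K_3$ and $a_1\in(0,1]$ with
\begin{equation}\label{eq:lower}
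y_t\ge-2^{1/j}M_t-K_3E_t^{a_1},\qquad t\in[0,T].
\end{equation}
If $y_0<0$, then $M_0=\beta_+|y_0|$. Therefore $(1-r)y_0^-\le K_3\varepsilon^{a_1}$, which proves the first assertions of (ii) and (iii).

\emph{Step 2: the forward estimate.} We may assume $\varepsilon\le1$. Let $\tau:=T\wedge\inf\{t:E_t>\sqrt\varepsilon\}$, so that $\Px(\tau<T)\le\sqrt\varepsilon$. In case (ii), $\tau=T$. Now take any
\[
\iota>4\beta_-|y_0|+\sqrt\varepsilon+\frac{K_3\,\varepsilon^{a_1/2}}{4^{1/j}-2^{1/j}},
\]
and redefine
\[
m_t:=\max\Big\{\iota,\ M_t,\ 4\beta_-\sup_{s\le t}y_s\Big\},\qquad R:=\frac{y}{\varphi(u,m)},\qquad w:=\frac{|v|}{\varphi(u,m)} .
\]
Then $m_0=\iota$ and $\int_0^\tau\err_tdt\le\iota$. We work on $[0,\tau]$. By \eqref{eq:lower},
\begin{equation}\label{eq:R}
-4^{1/j}\le R\le1/(4\beta_-),
\end{equation}
and \eqref{eq:phi} gives $-R\varphi_u\le r$. Since $\vol(R)=(I+R\varphi_uP)v/\varphi$, it follows that $(1-r)w\le|\vol(R)|\le Kw$. The first-order part of $\dr(R)$ is $(\dr(y)-R\varphi_u\dr(u))/\varphi$. Thus \eqref{eq:hyp} and \eqref{eq:phi} give a constant $K_4$, depending only on $\beta_\pm$, with
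\[
\dr(R)\le K_4(\chi w+w^2+c)+\frac{\err-(1-r)k}{\varphi},\qquad \dr(\log\varphi)\le K_4(\chi w+w^2)+\frac k\varphi .
\]
Define
\[
\Psi:=\log\varphi+F(R),\qquad F(R):=-e^{\lambda(1-R)},\qquad\lambda:=\max\Big\{8\beta_-,\frac{6K_4+2}{(1-r)^2}\Big\}.
\]
On the range \eqref{eq:R} we have $\lambda\le F'\le K$ and $F''=-\lambda F'$. The terms in $k$ have a nonpositive sum because $(1-r)F'\ge1$. Consequently
\begin{align*}
\dr(\Psi)&\le F'(R)\big[2K_4(\chi w+w^2)+K_4c+\err/\iota-(3K_4+1)w^2\big]\\
&\le K_5(\chi^2+c+\err/\iota)-w^2 .
\end{align*}
The remaining finite variation term of $d\Psi$ is $(\varphi_m/\varphi)(1-RF'(R))dm$. It is nonpositive for the following reason. The measure $dm$ is carried by $\{\Gamma(u)=m\}\cup\{4\beta_-y=m\}$. On the first set $\varphi_m=0$. On the second, $R\ge1/(8\beta_-)$ and so $RF'(R)\ge1$.

Since $|\vol(\Psi)|\le Kw$, the process
\[
\exp\Big(a\Psi_t-aK_5\int_0^t(\chi_s^2+c_s+\err_s/\iota)ds\Big)
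\]
is a supermartingale on $[0,\tau]$ for small $a$. As $|\Psi-\log m|\le K$, we conclude that
\begin{equation}\label{eq:forward}
\E\Big[m_\tau^a\exp\Big(-K\int_0^T(\chi_t^2+c_t)dt\Big)\Big]\le K\iota^a ,
\end{equation}
with $K,a$ depending only on $\beta_\pm$. On $\{\tau=T\}$ we have $\|u\|_T+\|y\|_T\le Km_T$. Letting $\iota$ decrease to its lower bound proves (ii). In case (iii), H\"older's inequality, \eqref{eq:bmo} and \eqref{eq:forward} give $\E m_\tau^a\le K\iota^a$ for a smaller $a$. Together with $\Px(\tau<T)\le\sqrt\varepsilon$, this proves (iii).
\end{proof}

We need a slightly larger class of feedback weights than $A(\ell)^{-\beta}$. A \emph{habit rule} is a map $\Theta_t(\ell)=\vartheta(t,A_t(\ell))$, where $\vartheta\ge0$ is Borel and
\[
\vartheta(t,A')\le\vartheta(t,A)\,e^{\Gamma(\log A-\log A')}\qquad\text{for all }A,A'>0 .
\]
The function $\vartheta(t,A)=A^{-\beta}$ is an example. We call the rule \emph{bounded} if $\vartheta\le\bar D$ for $A\ge z_0^{1+\kappa}e^{-\bar\delta T}$. In that case $\vartheta$ is also Lipschitz in $A$ on this range.

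Let $u=\ell-\ell'$, $y=g-g'$ and $M_t\ge\sup_{s\le t}\Gamma(u_s)$. By \eqref{eq:A}, $\log A_t(\ell)-\log A_t(\ell')$ lies between $0\wedge\inf_{s\le t}u_s$ and $0\vee\sup_{s\le t}u_s$. Hence $\Theta(\ell')\le\Theta(\ell)e^M$. With $c:=\Theta(\ell')e^{-g'}$, this gives
\begin{equation}\label{eq:key}
\Theta(\ell')e^{-g'}-\Theta(\ell)e^{-g}\le c\big(1-e^{-(y+M)}\big)\le c(y+M).
\end{equation}

\begin{lemma}\label{lem:stab}
Fix a bounded habit rule and $N\in[1,\infty]$. For a weight $0\le D\le\bar D$, let $(\ell,g,\zeta)$ solve \eqref{eq:g}--\eqref{eq:l} at level $N$ with $g$ bounded, and put $\res(D):=\|D-\Theta(\ell)\|_1$. For any two such weights,
\[
\E\big[1\wedge(\|\ell-\ell'\|_T+\|g-g'\|_T)\big]\le K\big(\res(D)+\res(D')\big)^a .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:loclip} and \eqref{eq:key}, the differences satisfy \eqref{eq:hyp} with $k=0$, $\chi=K(1+|\zeta|+|\zeta'|)$ and $\err=e^{-g}|D-\Theta(\ell)|+e^{-g'}|D'-\Theta(\ell')|$. Lemma~\ref{lem:bsde}(i) provides the bounds needed in Lemma~\ref{lem:cone}(iii). The first inequality there, applied to the two solutions in both orders, bounds $|y_0|$. The second inequality then gives the claim.
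\end{proof}

\begin{lemma}\label{lem:exist}
For every bounded habit rule, the FBSDE \eqref{eq:g}--\eqref{eq:l} with $D=\Theta(\ell)$ has a solution with $g$ bounded and $\zeta\in{\rm BMO}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a sampled habit at a finite level $N$.} Let $t_i=ih$ be a uniform grid of $[0,T]$. Write $[\ell]$ for the step path equal to $\ell_{t_i}$ on $[t_i,t_{i+1})$. We solve the system with $D=\Theta([\ell])$ when $h$ is small, depending on $N$.

A \emph{history} at $t_i$ is a vector $l=(l_0,\ldots,l_i)$ with entries in $L^2(\F^B_{t_i})$. It prescribes the values $\ell_{t_0},\ldots,\ell_{t_i}$. A \emph{solution from $l$} solves the two differential equations on $[t_i,T]$, with $\zeta\in L^2(dt\otimes\Px)$ and with $g$ satisfying \eqref{eq:bounds}. For solutions from $l$ and $l'$, \eqref{eq:key} and Lemma~\ref{lem:cone}(i), with $\chi$ constant, give
\begin{equation}\label{eq:field}
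g_{t_i}-g'_{t_i}\ge-\max_{j\le i}\Gamma(l_j-l'_j).
\end{equation}
In particular, $g_{t_i}=:G_i(l)$ is determined by $l$.

We show by backward induction that every history has a solution. This is trivial at $T$. Suppose that it holds at $t_{i+1}$, and fix a history $l$ at $t_i$. Put $G(\xi):=G_{i+1}(l,\xi)$ for $\xi\in L^2(\F^B_{t_{i+1}})$. By \eqref{eq:field} in both orders, $G(\xi)-G(\xi')$ equals $\xi-\xi'$ times a random variable with values in $[-\beta_+,\beta_-]$. The map ${\rm id}+G/2$ is therefore Lipschitz and strongly monotone on $L^2(\F^B_{t_{i+1}})$, hence bijective. The map $\widetilde G:=G\circ({\rm id}+G/2)^{-1}$ has Lipschitz constant at most $2\varpi$, where
\[
\varpi:=\max\Big\{\frac{\beta_+}{2-\beta_+},\frac{\beta_-}{2+\beta_-}\Big\}<1 .
\]

On $[t_i,t_{i+1}]$, the weight $D$ is determined by $l$. Given $\psi\in L^2(\F^B_{t_{i+1}})$, solve the backward equation on this interval with terminal value $\psi$ and with $e^{-g}\wedge e^{K_1T}$ in place of $e^{-g}$. Its driver is Lipschitz. Then integrate the forward equation from $l_i$. For two terminal values, the differences satisfy
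\[
u_{t_{i+1}}+\frac{\psi-\psi'}2=\frac{y_{t_i}}2+\int_{t_i}^{t_{i+1}}\Big(\frac I2-P\Big)v\cdot dB+\int_{t_i}^{t_{i+1}}\Big(\dr(u)+\frac{\dr(y)}2\Big)dt .
\]
By the standard estimate for Lipschitz BSDEs, the integrals of $|\dr(u)|$ and $|\dr(y)|$ have $L^2$ norm at most $K_N\sqrt h\,\|\psi-\psi'\|_{L^2}$. The matrix $I/2-P$ has operator norm at most $1/2$. So the sum of the first two terms on the right has $L^2$ norm at most
\[
\frac12\Big\|y_{t_i}+\int_{t_i}^{t_{i+1}}v\cdot dB\Big\|_{L^2}\le\frac12\big(1+K_N\sqrt h\big)\|\psi-\psi'\|_{L^2}.
\]
Thus $\psi\mapsto\widetilde G(\ell_{t_{i+1}}+\psi/2)$ is a contraction for small $h$, uniformly in $i$ and $l$. Its fixed point satisfies $\psi=G(\ell_{t_{i+1}})$. Since $\psi$ obeys \eqref{eq:bounds} at $t_{i+1}$, comparison gives \eqref{eq:bounds} on $[t_i,t_{i+1}]$, and the cutoff is inactive. Concatenating with a solution from $(l,\ell_{t_{i+1}})$ completes the induction.

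The function $G_0$ is bounded and continuous on $\R$. We can therefore choose $l_0$ with $l_0+G_0(l_0)=\log x_0$.

\emph{Step 2: $h\to0$.} By Lemma~\ref{lem:bsde}(i), the solutions of Step 1 have $\zeta$ bounded in BMO uniformly in $h$. Hence $\E\|\ell\|_T\le K$ and $\|\ell-[\ell]\|_1\le K\sqrt h$. Moreover
\[
|A_t(\ell)-A_t([\ell])|\le\bar\delta e^{\|\ell\|_T}\int_0^T|\ell_s-[\ell]_s|ds .
\]
As $\vartheta$ is bounded and Lipschitz, $\res(\Theta([\ell]))\to0$. By Lemma~\ref{lem:stab}, $(\ell,g)$ is Cauchy for uniform convergence in probability. By \eqref{eq:energy} and \eqref{eq:bmo}, $\zeta$ is Cauchy in $L^2(dt\otimes\Px)$. The limit $(\ell^N,g^N,\zeta^N)$ solves the system at level $N$ with $D=\Theta(\ell^N)$.

\emph{Step 3: $N\to\infty$.} For $N<N'$, let $(u,y,v):=(\ell^{N'}-\ell^N,g^{N'}-g^N,\zeta^{N'}-\zeta^N)$. By \eqref{eq:loclip}, \eqref{eq:mono} and \eqref{eq:key}, condition \eqref{eq:hyp} holds with
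\[
k=(f^{N'}-f^N)(\zeta^N),\qquad\err=0,\qquad\chi=K(1+|\zeta^N|+|\zeta^{N'}|).
\]
Lemma~\ref{lem:cone}(ii) shows that $g_0^N$ is nondecreasing in $N$. It is bounded, so it converges. Since $\int_0^T(\chi^2+c)dt$ is bounded in $L^1$ uniformly in $N,N'$, the same lemma shows that $(\ell^N,g^N)$ is Cauchy for uniform convergence in probability. By \eqref{eq:energy}, $\zeta^N$ converges in $L^2(dt\otimes\Px)$ to some $\zeta$, which inherits the BMO bound. By \eqref{eq:loclip} and dominated convergence, $f^N(\zeta^N)\to f(\zeta)$ and $b^N(\zeta^N)\to b(\zeta)$ in $L^1(dt\otimes\Px)$. The limit is the required solution.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{The case $p\in(0,1)$.} Here $\beta>0$, so $A(\ell)^{-\beta}$ is a bounded habit rule. Lemma~\ref{lem:exist} gives a regular equilibrium. Any equilibrium satisfies $\bar Z\ge z_0e^{-\delta T}$. Its weight $\bar Z^{-\kappa}$ is thus bounded, and it is regular by Lemma~\ref{lem:bsde}(i).

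\emph{Existence for $p<0$.} Here $\beta<0$. The functions $\vartheta_L(A):=(AL/(A+L))^{|\beta|}$ define bounded habit rules and increase to $A^{-\beta}$ as $L\to\infty$. Let $(\ell^L,g^L,\zeta^L)$ be the solutions from Lemma~\ref{lem:exist}. We first prove that
\begin{equation}\label{eq:unif}
\sup_{L\ge1}\big(|g_0^L|+\|\zeta^L\|_{\rm BMO}\big)<\infty .
\end{equation}
Drop the superscript $L$ and define
\[
H(t,A,l):=\log\Big(1+\int_t^T\vartheta_L\big(Ae^{-\bar\delta(s-t)}+e^l(1-e^{-\bar\delta(s-t)})\big)ds\Big).
\]
Then $\partial_tH+\bar\delta(e^l-A)\partial_AH=-\vartheta_L(A)e^{-H}$. As a function of $l$, the logarithm of the integrand has first derivative in $[0,|\beta|]$ and second derivative bounded by $|\beta|$. Hence $0\le\partial_lH\le|\beta|$ and $|\partial_l^2H|\le K$, uniformly in $L$.

The process $S_t:=g_t-H(t,A_t(\ell),\ell_t)$ is bounded for each $L$, and $S_T=0$. Its volatility is
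\[
\vol(S)=(I+\partial_lH\,P)\zeta-\partial_lH\,\theta\rho/\gamma,
\]
so $|\zeta|\le|\vol(S)|+K$. It\^o's formula then gives
\[
\big|\dr(S)-\vartheta_L(A)e^{-H}(1-e^{-S})\big|\le K_6(1+|\vol(S)|^2),
\]
with $K_6$ independent of $L$. The term $\vartheta_L(A)e^{-H}(1-e^{-S})$ has the sign of $S$. With $\lambda:=2K_6+2$ we obtain
\[
\dr(\cosh\lambda S)\ge\lambda\cosh(\lambda S)\big(|\vol(S)|^2-K_6\big).
\]
Since $S$ is bounded, localization yields
\[
\cosh(\lambda S_\tau)+\E_\tau\int_\tau^T|\vol(S)|^2dt\le e^{\lambda K_6T}
\]
for every stopping time $\tau$. This bounds $|S|$ and $\|\zeta\|_{\rm BMO}$ uniformly in $L$. As $H\ge0$, we get $g_0\ge-K$ and so $\ell_0\le K$. Then $H(0,A_0,\ell_0)\le K$ and $g_0\le K$. This proves \eqref{eq:unif}.

Let $c^L:=\vartheta_L(A(\ell^L))e^{-g^L}$. Equation \eqref{eq:g} gives
\begin{equation}\label{eq:intc}
\int_0^Tc^L_tdt=g^L_0-\int_0^Tf_t(\zeta^L_t)dt+\int_0^T\zeta^L_t\cdot dB_t .
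\end{equation}
By \eqref{eq:unif} and \eqref{eq:bmo}, all moments of $\int_0^Tc^Ldt$, and hence of $\|g^L\|_T$, are bounded uniformly in $L$. For $L<L'$ we have $\vartheta_L\le\vartheta_{L'}$. By \eqref{eq:key}, the solution for $L'$ minus the solution for $L$ satisfies \eqref{eq:hyp} with $c=c^L$ and $k=\err=0$. We now argue as in Step 3 of Lemma~\ref{lem:exist}. The values $g_0^L$ increase to a finite limit, $(\ell^L,g^L)$ converges uniformly in probability, and $\zeta^L$ converges in $L^2(dt\otimes\Px)$. The limit solves the FBSDE with $D=A(\ell)^{-\beta}$ and $\zeta\in{\rm BMO}$.

\emph{Uniqueness.} Take two solutions of this FBSDE with $\zeta,\zeta'\in{\rm BMO}$. The identity \eqref{eq:intc} holds for each of them, so $\|g\|_T$ and $\|g'\|_T$ have moments of all orders. By \eqref{eq:loclip} and \eqref{eq:key}, Lemma~\ref{lem:cone}(ii) applies in both orders. It gives first $g_0=g_0'$, and then $(\ell,g)=(\ell',g')$.
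\end{proof}

\section{Mean Field Equilibrium with Heterogeneous Agents}\label{sec:het}

We now allow different preferences and investment opportunities, and assume in return that the common noise can be hedged.
\begin{itemize}
\item[] $\bm{(A_o)}$: There are finitely many types $o$, with masses ${\rm m}_o>0$ summing to one. Type $o$ has initial wealth $x_o>0$ and parameters $\alpha_o\in(0,1]$ and $p_o<1$, $p_o\ne0$. Its wealth follows $dX/X=\eta\cdot(\theta^odt+d(B,W))-c\,dt$. The control $\eta$ takes arbitrary values in $\R^{d+1}$, and $\theta^o$ is bounded and $\Fx^B$-progressive.
\end{itemize}
We allow $d=0$, which includes the market of \cite{BWY}. Equilibria are defined as in Definition~\ref{def:mfe}, with each type optimizing and $\bar C_t=\sum_o{\rm m}_o\E[C^o_t|\F^B_t]$. Put $\gamma_o:=1-p_o$ and $\kappa_o:=\alpha_op_o/\gamma_o$.

\begin{theorem}\label{thm:het}
\begin{itemize}
\item[\bf(i)] Under $\bm{(A_o)}$, a mean field equilibrium exists. It is unique if $\kappa_o\ge-1/2$ for all $o$.
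\item[\bf(ii)] Let $\kappa=\alpha p/(1-p)<-1/2$ and $z_0,\delta,\theta>0$. Take $d=0$ and two types of equal mass, both with parameters $(\alpha,p)$, and with constant Sharpe ratios $0$ and $\theta$. For every sufficiently large $T$, there are initial wealths $x_1,x_2$ for which at least two equilibria exist.
\end{itemize}
\end{theorem}

For $\alpha_o=1$, the condition in (i) is $\gamma_o\le2$. The proof reduces the problem to a fixed point for the budget multipliers. This is a classical device, used also by \cite{ChoiJeon}.

\begin{proof}
{\bf(i)} Let $\xi^o:=\mathcal E(-\int\theta^o\cdot d(B,W))$. For a habit process $Z\ge z_0e^{-\delta T}$, put
\[
I_o(Z):=\E\Big[\int_0^T(\xi^o_t)^{-p_o/\gamma_o}Z_t^{-\kappa_o}dt+(\xi^o_T)^{-p_o/\gamma_o}\Big].
\]
The market of type $o$ is complete, with budget constraint $\E\int\xi^oCd\nu\le x_o$; see \citet[Chapter 3]{KS}. By H\"older's inequality, the value is finite exactly when $I_o(Z)<\infty$. The optimal consumption is then
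\[
C^o=e^{(1+\kappa_o)\lambda_o}(\xi^o)^{-1/\gamma_o}Z^{-\kappa_o},\qquad e^{(1+\kappa_o)\lambda_o}:=x_o/I_o(Z).
\]
Let $\phi^o_t:=\E[(\xi^o_t)^{-1/\gamma_o}|\F^B_t]$. This process is continuous, and $\|\phi^o\|_T$ has all moments. The consistency condition becomes
\begin{equation}\label{eq:ode}
\frac{d}{dt}\log Z_t=\delta\Big(\sum_o{\rm m}_o\phi^o_te^{(1+\kappa_o)(\lambda_o-\log Z_t)}-1\Big),\qquad Z_0=z_0 .
\end{equation}
For each vector $\lambda$, this equation has a unique solution $Z^\lambda\ge z_0e^{-\delta T}$. Since $1+\kappa_o>0$, the solution is bounded by a polynomial in $\max_o\|\phi^o\|_T$, so $I_o(Z^\lambda)<\infty$. Equilibria thus correspond to the fixed points of
\[
\mathcal T_o(\lambda):=\frac{\log x_o-\log I_o(Z^\lambda)}{1+\kappa_o}.
\]

Adding $s\ge0$ to $\log Z$ and to every $\lambda_o$ preserves the differential equation in \eqref{eq:ode} and raises the initial value. By comparison, $Z^\lambda$ is nondecreasing in $\lambda$, and $\|\log Z^\lambda-\log Z^{\lambda'}\|_T\le|\lambda-\lambda'|_\infty$. The terminal term in $I_o$ is positive and does not depend on $Z$. Hence
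\begin{equation}\label{eq:contr}
|\mathcal T_o(\lambda)-\mathcal T_o(\lambda')|<\frac{|\kappa_o|}{1+\kappa_o}|\lambda-\lambda'|_\infty\qquad\text{for }\lambda\ne\lambda' .
\end{equation}
The same term shows that $\mathcal T\le\bar\lambda$ for some vector $\bar\lambda$. On $\{\lambda\le\bar\lambda\}$ we have $z_0e^{-\delta T}\le Z^\lambda\le Z^{\bar\lambda}$, so $\mathcal T$ is bounded below there. Brouwer's theorem gives a fixed point. If all $\kappa_o\ge-1/2$, then $|\kappa_o|\le1+\kappa_o$, and \eqref{eq:contr} gives uniqueness.

{\bf(ii)} Here $\gamma>1$ and $q:=-\beta>1$. Put $r_1:=(\gamma+1)\theta^2/(2\gamma^2)$ and $r_2:=(\gamma-1)\theta^2/(2\gamma^2)$. Then $\phi^1_t=1$ and $\phi^2_t=e^{r_1t}$. The functions $\psi^i_t:=\E(\xi^i_t)^{-p/\gamma}$ are $\psi^1_t=1$ and $\psi^2_t=e^{-r_2t}$. With $w_i:=e^{(1+\kappa)\lambda_i}$, the function $A:=(Z^\lambda)^{1+\kappa}$ equals
\[
A_t=z_0^{1+\kappa}e^{-\bar\delta t}+w_1h^1_t+w_2h^2_t,\qquad h^i_t:=\frac{\bar\delta}2\int_0^te^{-\bar\delta(t-s)}\phi^i_sds .
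\]
Equilibria are in bijection with the solutions $w\in(0,\infty)^2$ of
\[
x_i=F_i(w):=w_iI_i,\qquad I_i=\int_0^T\psi^i_tA_t^qdt+\psi^i_T,\qquad i=1,2 .
\]
It suffices to show that $F$ is not injective. An injective continuous map on a connected open subset of $\R^2$ has constant local degree. So it is enough to show that the Jacobian determinant of $F$ takes both signs.

In logarithmic coordinates the Jacobian matrix is $I+qQ$, where
\[
Q_{ij}=\frac1{I_i}\int_0^T\psi^i_tA_t^{q-1}w_jh^j_tdt .
\]
The matrix $Q$ is nonnegative, with row sums at most one. As $w\to0$ we have $Q\to0$, and the determinant tends to $1$.

Now take $w=(T,T^3e^{-r_1T})$ with $T$ large. With $K$ independent of $T$, we have $w_1h^1_t\le T$ and $w_2h^2_t\le KT^3e^{-r_1(T-t)}$. Also $A\ge T/K$ on $[1,2]$ and $A\ge T^3/K$ on $[T-1,T]$. Thus $I_1\ge T^{3q}/K$ and $I_2\ge T^q/K$. It follows that
\begin{align*}
1-Q_{12}&=\frac1{I_1}\Big(\int_0^TA^{q-1}(A-w_2h^2)dt+1\Big)\le\frac{KT^{3q-1}}{T^{3q}},\\
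1-Q_{21}&=\frac1{I_2}\Big(\int_0^Te^{-r_2t}A^{q-1}(A-w_1h^1)dt+e^{-r_2T}\Big)\le\frac{K(T^{q-1}+T^{3q}e^{-r_2T/2})}{T^q},
\end{align*}
where the last integral was split at $T/2$. Hence $Q\to\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ as $T\to\infty$, and the determinant tends to $1-q^2<0$.
\end{proof}

In this example, the first type spends most of its budget late, when the habit is set by the second type. The second type spends most of its budget early, when the habit is set by the first. Each type therefore reacts mainly to the other.

\section{Approximate Nash Equilibrium in $n$-player Games}\label{sec:nash}

We return to the incomplete market of Section~\ref{sec:model} and assume $p\in(0,1)$. The weights in this section take values in $[0,\bar D]$, where $\bar D:=(z_0e^{-\delta T})^{-\kappa}$. Constants do not depend on $n$, $\epsilon$ or the strategies.

\begin{definition}
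A profile of admissible strategies is an $\epsilon$-Nash equilibrium if no agent can increase her payoff \eqref{eq:Ji} by more than $\epsilon$ by changing her strategy, while the strategy processes of the others stay fixed.
\end{definition}

Let $D^*:=(\bar Z^*)^{-\kappa}$. Let $C^{*,i}$ be the consumption of agent $i$ under the strategy of Theorem~\ref{thm:main}. We measure the distance of a profile from the mean field equilibrium by
\[
\Delta_n:=\E\Big[1\wedge\Big(\|\bar Z^n-\bar Z^*\|_T+\frac1n\sum_{i=1}^n\int|C^i-C^{*,i}|d\nu\Big)\Big].
\]

\begin{theorem}\label{thm:nash}
Assume $\bm{(A_m)}$ and $p\in(0,1)$. There are $K,a>0$ such that the following hold.
\begin{itemize}
\item[\bf(i)] The profile $(C^{*,1},\ldots,C^{*,n})$ is a $Kn^{-a}$-Nash equilibrium.
\item[\bf(ii)] For $\epsilon\in[0,1]$, every $\epsilon$-Nash equilibrium satisfies $\Delta_n\le K(\epsilon+1/n)^ae^{K\sqrt{\log n}}$.
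\item[\bf(iii)] If $|\theta|\le K_0|\rho|$ for a constant $K_0$, then (ii) holds without the factor $e^{K\sqrt{\log n}}$.
\item[\bf(iv)] Let $\sigma^0=0$ and let $\mu,\sigma>0$ be constant. Then there are $\epsilon_n$-Nash equilibria with $\epsilon_n\le Ke^{-a\sqrt{\log n}}$ for which $\bar Z^n_T\to\infty$ in probability.
\end{itemize}
\end{theorem}

The condition in (iii) says that the risk premium can be attributed to the common noise. It holds whenever $|\rho|$ is bounded away from zero.

We prepare the proof with three lemmas. Let $\xi^i:=\mathcal E(-\int\theta(\rho\cdot dB+\bar\rho\,dW^i))$. In case (iii), use instead $\xi^i:=\mathcal E(-\int\theta|\rho|^{-2}\rho\cdot dB)$ for every $i$, with $0/0:=0$. In both cases the integrand is bounded. As in Lemma~\ref{lem:best}, every admissible plan of agent $i$ satisfies
\begin{equation}\label{eq:budget}
\E\int\xi^iCd\nu\le x_0,\qquad\text{with equality if }\eta\in{\rm BMO}.
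\end{equation}
Doob's inequality gives $\E\|1/\xi^i\|_T^q\le Ke^{Kq^2}$ for $q\ge2$. Taking $q=2+\sqrt{\log n}$, we get
\begin{equation}\label{eq:Lambda}
1\le\Lambda_n:=\E\max_{i\le n}\|1/\xi^i\|_T\le\big(nKe^{Kq^2}\big)^{1/q}\le Ke^{K\sqrt{\log n}} .
\end{equation}
In case (iii), $\Lambda_n\le K$. We also use that, for random variables $U,V\ge0$ with $\E V^{1/2}\le K$,
\begin{equation}\label{eq:prod}
\E[1\wedge UV]\le K\,\E[1\wedge U]^{1/3}.
\end{equation}
This follows from $1\wedge UV\le\mathbf 1_{\{V>s\}}+s(1\wedge U)$ for $s\ge1$.

\begin{lemma}\label{lem:cont}
Every admissible plan $C$ satisfies $|J(C;D)-J(C;D')|\le K\|D-D'\|_1^a$. If one agent deviates to $C'$ from a profile with habit $\bar Z^n$, her new payoff differs from $J(C';(\bar Z^n)^{-\kappa})$ by at most $Kn^{-a}$.
\end{lemma}

\begin{proof}
By \eqref{eq:budget} and H\"older's inequality, $\E\int C^{(1+p)/2}d\nu\le K$ and $\E(\int Cd\nu)^{1/2}\le K$. The first bound, H\"older's inequality and $|D^\gamma-(D')^\gamma|\le|D-D'|^\gamma$ give the first claim. A deviation from $C$ to $C'$ changes the habit by at most $(\delta/n)\int(C+C')d\nu$. By the second bound, it changes the weight by at most $Kn^{-1/2}$ in $\|\cdot\|_1$.
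\end{proof}

\begin{lemma}\label{lem:lln}
Suppose that all agents use the same $\Fx^n$-progressive strategy $(\eta,c)$, with $\|\eta\|_{\rm BMO}\le K$. Define $\bar X$ by \eqref{eq:Xbar}. Then $\E\|\bar X\|_T^{1/2}\le K$ and $\E[1\wedge\|\frac1n\sum_iX^i-\bar X\|_T]\le Kn^{-a}$.
\end{lemma}

\begin{proof}
By \eqref{eq:bmo}, $\exp(\int_0^T|\theta\eta|dt)$ has bounded moments of all orders. The supremum of a nonnegative local martingale started at one has bounded moments of orders below one. This gives the first bound.

Next, $X^i=\bar XL^i$, where the local martingales $L^i:=\mathcal E(\int\eta\bar\rho\,dW^i)$ are orthogonal. Let $\tau$ be the first time at which $\int_0^t\eta^2ds$ reaches $\frac12\log n$, capped at $T$. Then $\E(L^i_\tau)^2\le\sqrt n$, so
\[
\E\sup_{t\le\tau}\Big|\frac1n\sum_iL^i_t-1\Big|^2\le4n^{-1/2}.
\]
By \eqref{eq:bmo}, $\Px(\tau<T)\le Kn^{-a}$. Now apply \eqref{eq:prod}.
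\end{proof}

In an arbitrary profile, the habit depends on all the individual noises, and each agent hedges it differently. The next lemma shows that this matters little on average. Given an $\Fx^n$-progressive weight $D$, solve \eqref{eq:g}--\eqref{eq:l} with $B$ replaced by $(B,W^1,\ldots,W^n)$ and $\rho$ by $(\rho,0,\ldots,0)$. Write the solution as $(\ell,g,\zeta)$, with $\zeta=(\zeta^0,\zeta^1,\ldots,\zeta^n)$. Let $\hat X^i$ and $\hat C^i$ be the wealth and consumption of agent $i$ under the common strategy
\[
\eta=\theta/\gamma+\rho\cdot\zeta^0,\qquad c=De^{-g}.
\]

\begin{lemma}\label{lem:near}
Let $0<D\le\bar D$. If each $C^i$ is $\epsilon$-optimal for $J(\cdot\,;D)$ among the plans of agent $i$, then
\[
\frac1n\sum_{i=1}^n\E\int\xi^i|C^i-\hat C^i|d\nu\le K(\epsilon+1/n)^a .
\]
\end{lemma}

\begin{proof}
Put $\omega_i:=\E\int_0^T|\zeta^i_t|^2dt$. By Lemma~\ref{lem:bsde}(i), $\sum_{i=1}^n\omega_i\le K$. Fix $i$, and omit it from $C^i,\hat C^i,\hat X^i$ and $\xi^i$.

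Apply Lemmas~\ref{lem:best} and~\ref{lem:bsde} in $\Fx^n$, with $\rho$ replaced by the unit vector that has entries $\rho$ for $B$ and $\bar\rho$ for $W^i$. They give the exact optimizer $(\tilde\eta,\tilde c)$ of agent $i$, with associated processes $\tilde g,\tilde\zeta,\tilde X,\tilde C,\tilde Y$. The two drivers, evaluated at $\zeta$, differ by at most $(|\eta|+|\zeta^i|)|\zeta^i|$. By Lemma~\ref{lem:bsde}(ii),
\[
\E\|\tilde g-g\|_T^2+\E\int_0^T|\tilde\eta-\eta|^2dt\le K\omega_i^a,\qquad\text{and hence}\qquad\E\|\log\tilde X-\log\hat X\|_T\le K\omega_i^a .
\]
By \eqref{eq:bmo}, $\xi\tilde X$ and $\xi\hat X$ are bounded in $L^{1+a}(\nu\otimes\Px)$. Also
\[
|\tilde C-\hat C|\le K(\tilde X+\hat X)\big(1\wedge(|\tilde g-g|+|\log\tilde X-\log\hat X|)\big).
\]
H\"older's inequality therefore gives
\begin{equation}\label{eq:tildehat}
\E\int\xi|\tilde C-\hat C|d\nu\le K\omega_i^a .
\end{equation}

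Next let $s:=C/\tilde C$. The proof of Lemma~\ref{lem:best} shows that $\E\int\tilde Y\tilde C(1-s)d\nu\ge0$. Thus
\[
\epsilon\ge\E\int\tilde Y\tilde C\Big(\frac{1-s^p}p-(1-s)\Big)d\nu\ge\frac\gamma2\E\int\tilde Y\tilde C\big((1-s)^+\big)^2d\nu .
\]
Here $\tilde Y\tilde C=e^{\gamma\tilde g}\tilde c\tilde X^p$, with $\tilde g$ and $\tilde c$ bounded. So $U:=\xi(\tilde C-C)^+$ satisfies
\[
U^2\le K\xi^p(\xi\tilde X)^{2-p}\,\tilde Y\tilde C\big((1-s)^+\big)^2 .
\]
H\"older's inequality with exponents $4/3$ and $4$ yields $\E\int U^{1/2}d\nu\le K\epsilon^{1/4}$. Since $U\le K\xi\tilde X$ is bounded in $L^{1+a}$, interpolation gives $\E\int Ud\nu\le K\epsilon^a$. By \eqref{eq:budget}, $\E\int\xi|C-\tilde C|d\nu\le2\E\int Ud\nu$. Combine this with \eqref{eq:tildehat}, average over $i$, and use $\frac1n\sum_i\omega_i^a\le(K/n)^a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
{\bf(i)} The proof of Lemma~\ref{lem:best} applies to $\Fx^n$-progressive competitors, so $C^{*,i}$ maximizes $J(\cdot\,;D^*)$. The equilibrium ratio $c$ is bounded. Lemma~\ref{lem:lln} thus gives $\|(\bar Z^n)^{-\kappa}-D^*\|_1\le Kn^{-a}$, and Lemma~\ref{lem:cont} proves the claim.

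{\bf(ii)} and {\bf(iii)}. Take an $\epsilon$-Nash equilibrium. Put $D:=(\bar Z^n)^{-\kappa}$ and $\epsilon_1:=\epsilon+1/n$. By Lemma~\ref{lem:cont}, each $C^i$ is $K\epsilon_1^a$-optimal for $J(\cdot\,;D)$. Lemma~\ref{lem:near} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\E\Big(\frac1n\sum_i\int|C^i-\hat C^i|d\nu\Big)^{1/2}\le(K\Lambda_n\epsilon_1^a)^{1/2}.
\end{equation}
Apply Lemma~\ref{lem:lln} to the common strategy, for which $c\bar X=De^\ell$. We obtain
\[
\bar Z^n=\mathcal H\big(e^\ell(\bar Z^n)^{-\kappa}\big)+\mathsf r,\qquad\E[1\wedge\|\mathsf r\|_T]\le K\Lambda_n\epsilon_1^a .
\]
The process $Z:=A(\ell)^{1/(1+\kappa)}$ solves the same equation without $\mathsf r$. The difference $\phi:=\bar Z^n-\mathsf r-Z$ starts at zero and satisfies
\[
\phi'=-\delta\phi+\delta e^\ell\big((\bar Z^n)^{-\kappa}-Z^{-\kappa}\big).
\]
Since $\kappa>0$, we have $\phi\phi'<0$ whenever $|\phi|>\|\mathsf r\|_T$. Hence $\|\bar Z^n-Z\|_T\le2\|\mathsf r\|_T$. For the rule $\Theta(\ell)=A(\ell)^{-\beta}$, this gives $\res(D)\le K\Lambda_n\epsilon_1^a$.

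By Remark~\ref{rem:sunspot}, $\res(D^*)=0$ in the filtration $\Fx^n$. Let $\ell^*$ be the corresponding forward process. The constants in Lemma~\ref{lem:stab} do not depend on the dimension, so $\E[1\wedge\|\ell-\ell^*\|_T]\le K\Lambda_n\epsilon_1^a$. Moreover $\|\log Z-\log\bar Z^*\|_T\le\|\ell-\ell^*\|_T$, and $\E\|\bar Z^*\|_T^{1/2}\le K$ by Lemma~\ref{lem:lln}. With \eqref{eq:prod} we conclude that
\[
\E[1\wedge\|\bar Z^n-\bar Z^*\|_T]\le K\Lambda_n\epsilon_1^a .
\]
By Lemma~\ref{lem:cont}, each $C^i$ is then $K\Lambda_n\epsilon_1^a$-optimal for $J(\cdot\,;D^*)$. Apply Lemma~\ref{lem:near} to $D^*$, for which $\hat C^i=C^{*,i}$, and argue as in \eqref{eq:CS}. This gives $\Delta_n\le K\Lambda_n\epsilon_1^a$. The bounds on $\Lambda_n$ prove (ii) and (iii).

{\bf(iv)} Apply Lemma~\ref{lem:exist} to $\vartheta(t,A)=A^{-\beta}\mathbf 1_{\{t\le T/2\}}$. Let $D^\circ$ be the resulting weight and $(\eta^\circ,c^\circ)$ the best response to it. Put
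\[
\lambda_n:=\sqrt{(\log n)/T},\qquad\iota_n:=e^{-\theta\lambda_nT/4}.
\]
Each agent splits her wealth into two accounts. She runs the first, with initial value $(1-\iota_n)x_0$, by $(\eta^\circ,c^\circ)$. She runs the second, with initial value $\iota_nx_0$, by $(\eta,c)=(\lambda_n,0)$ until $T/2$ and by $(0,1)$ afterwards. The sum is admissible and $K\iota_n$-optimal for $J(\cdot\,;D^\circ)$.

At time $T/2$ the second accounts equal $x_0L^i/\iota_n$, where the $L^i$ are independent, with mean one and second moment $\sqrt n$. With probability at least $1-4n^{-1/2}$, their average is at least $x_0/(2\iota_n)$. On this event,
\[
\bar Z^n_t\ge\frac{t-T/2}{K\iota_n},\qquad t\in[T/2,T].
\]
Thus $\bar Z^n_T\to\infty$ in probability, and $\E\int_{T/2}^T(\bar Z^n_t)^{-\kappa}dt\le K(\iota_n+1/n)^a$. Before $T/2$, only the first accounts finance consumption. Lemma~\ref{lem:lln} then gives $\E\int_0^{T/2}|(\bar Z^n_t)^{-\kappa}-D^\circ_t|dt\le K(\iota_n+1/n)^a$. By Lemma~\ref{lem:cont}, the profile is a $K(\iota_n+1/n)^a$-Nash equilibrium. Since $\iota_n=\exp(-\frac\theta4\sqrt{T\log n})$, this proves (iv).
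\end{proof}

\section{Conclusions}\label{sec:con}

For identical agents, the multiplicative external habit game has a unique regular equilibrium under common noise, on every horizon and without weak interaction. When $p\in(0,1)$, there is no other equilibrium, and all sufficiently accurate open-loop approximate Nash equilibria converge to it. With several types and hedgeable common noise, uniqueness is governed by the threshold $\alpha p/(1-p)=-1/2$.

Several questions remain. Lemma~\ref{lem:cone} uses that the backward equation is scalar. It therefore does not cover heterogeneous agents who cannot hedge the common noise, or coefficients that depend on the individual noise. For $p<0$, we do not know whether equilibria that are not regular exist. The exponent $a$ in Theorem~\ref{thm:nash} is not explicit, and we have not shown that exact Nash equilibria exist. The linear habit and the habit based on past spending maxima, both discussed by \cite{BWY}, are not treated here.

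\end{document}
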